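# Optimal Payoff Perturbation for Differentially Private Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the Nash equilibrium of a network game must move when each player perturbs her payoff function once, on her own, to make it differentially private. For linear-quadratic games with a small adjacency radius $\mu$, we find the optimal error on every network, up to an absolute constant. On $d$-regular networks with $n$ players and a fixed privacy budget, this improves the bound of Chen and Shi by a factor of order $\sqrt{nd}$. We then extend the privacy guarantee to all smooth strongly monotone games. On every network of maximum degree $d$, and for a large enough condition number, the optimal error is $\Theta(\mu^{2/(d+3)})$ if the perturbed game must stay strongly monotone with a bounded condition number. It is $\Theta(\mu^{2/(d+2)})$ if only concavity must be preserved.

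## I. Introduction

Network games describe competition in social, transportation and communication systems. Their players exchange messages in order to seek a Nash equilibrium (NE), to best respond, or to learn, and these messages carry information about private payoff functions.

Differential privacy [2] limits what such messages reveal. The works [3], [4] add noise to the iterates of NE seeking algorithms for aggregative games, and [5] protects the marginal benefits in quadratic network games. The work [6] gives an algorithm and impossibility results for polymatrix games. Each of these privacy guarantees is tied to a particular algorithm.

**Problem of Interest.** We consider players who randomize their payoff functions once and then use only the perturbed functions. Every later computation is then private by post-processing. This approach was introduced for convex optimization in [7] and was brought to games by Chen and Shi [1].

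Their mechanism adds a linear-quadratic (LQ) function built from independent truncated Laplace noises in $[-a_0,a_0]$. For a strongly monotone game with modulus $l$, degrees $d_i$ and interior equilibria, they prove [1, Theorem 3] that

$$\|\hat{\mathbf x}^*-\mathbf x^*\|\le \frac{a_0}{l}\Big(\sqrt n+\sqrt{\textstyle\sum_i(4d_i^2+5d_i+4)}\,\|\mathbf x^*\|\Big).\tag{1}$$

For LQ games they obtain $(p\epsilon,p\delta)$-differential privacy, where $p=1+\max_i d_i$ [1, Theorem 4]. They give no lower bound and do not prove privacy for other payoffs. To our knowledge, the optimal accuracy has not been determined for either LQ or general games.

**Contributions.**

- For LQ games, we improve (1), remove the interiority assumption, and prove a matching lower bound on every network (Theorems 4 and 5).
- For general strongly monotone games, we give a mechanism that hides every uniformly small change of a marginal payoff and always returns a strongly monotone game. We prove that its rate is optimal (Theorems 1 and 2).
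- We find the optimal rate when only concavity is preserved (Theorem 3). Comparing the two rates shows that preserving well-conditioned monotonicity costs exactly one dimension in the exponent.

**Organization.** Section II states the problem. Section III presents the algorithms and two privacy lemmas. Sections IV and V treat monotone games and LQ games. Section VI gives examples, and Section VII concludes.

## II. Problem Formulation

### A. Network Games

The $n$ players are the nodes of a public undirected graph without isolated nodes. Player $i$ has neighbor set $N_i$ and degree $d_i$. Write $\bar N_i=N_i\cup\{i\}$, $d=\max_i d_i$ and $p=d+1$. Let $n_d$ be the number of players of degree $d$.

Player $i$ chooses $x_i$ from a compact interval $\mathcal A_i$, and $\mathcal A=\prod_i\mathcal A_i$. Her payoff $f_i\in C^2(\mathcal A)$ depends only on the actions in $\bar N_i$. Her *marginal payoff* is $\phi_i=\partial f_i/\partial x_i$. When we specify a game by $\phi$, we mean $f_i=\int_0^{x_i}\phi_i(s,\mathbf x_{-i})\,ds$. Unmarked norms are Euclidean.

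**Assumption 1.** The game is strongly monotone with modulus $l>0$:
$$\langle\phi(\mathbf x)-\phi(\mathbf x'),\mathbf x-\mathbf x'\rangle\le-l\|\mathbf x-\mathbf x'\|^2\qquad\text{for all }\mathbf x,\mathbf x'\in\mathcal A.$$

A game in which each $f_i$ is concave in $x_i$ has an NE, and under Assumption 1 the NE $\mathbf x^*$ is unique [9]. It is characterized by $\langle\phi(\mathbf x^*),\mathbf x-\mathbf x^*\rangle\le0$ for all $\mathbf x\in\mathcal A$. We use the following standard estimate.

**Lemma 1.** Let Assumption 1 hold. If $\mathbf y\in\mathcal A$ and $\langle\mathbf v,\mathbf x-\mathbf y\rangle\le0$ for all $\mathbf x\in\mathcal A$, then $\|\mathbf y-\mathbf x^*\|\le\|\mathbf v-\phi(\mathbf y)\|/l$.

*Proof.* We have $l\|\mathbf y-\mathbf x^*\|^2\le\langle\phi(\mathbf x^*)-\phi(\mathbf y),\mathbf y-\mathbf x^*\rangle\le\langle\mathbf v-\phi(\mathbf y),\mathbf y-\mathbf x^*\rangle$. Now apply the Cauchy–Schwarz inequality. □

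### B. Problem Definition

**Definition 1 (Adjacency).** Let $\mathbf f$ and $\mathbf f'$ differ only in the payoff of one player $i$.

- They are *uniformly adjacent* if $\|\phi_i-\phi_i'\|_\infty\le\mu$.
- They are *coefficient adjacent* if $f_i-f_i'=x_i(v_0+\sum_{j\in\bar N_i}v_jx_j)$ with $\|\mathbf v\|_\infty\le\mu$.

For LQ games, the second notion is the $\mu$-adjacency used in [1].

**Definition 2 (Privacy).** A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-private* on a class of games if
$$\mathbb P(\mathcal M(\mathbf f)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(\mathbf f')\in E)+\delta$$
for all measurable $E$ and all adjacent $\mathbf f,\mathbf f'$ in the class.

Throughout, $\epsilon>0$ and $0<\delta\le\min\{1/2,(e^\epsilon-1)/13\}$. We put

$$\Lambda=\ln\Big(1+\frac{e^\epsilon-1}{2\delta}\Big),\qquad \sigma_m=\frac{\sqrt{\Lambda(m+\Lambda)}}{\epsilon},$$

so that $\Lambda\ge\max\{2,\epsilon\}$.

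### C. Functional Perturbation

A mechanism is *local* if each player computes $\hat f_i$ from $f_i$, public parameters and her own independent randomness. The output $\hat f_i$ is again a $C^2$ function of the actions in $\bar N_i$. The mechanism of [1] is local. We do not require the perturbation to be additive.

**Definition 3 (Accuracy).** A mechanism is *$\gamma$-accurate* on a class if, for each game in the class, almost surely the perturbed game has an NE and all its NE lie within distance $\gamma$ of $\mathbf x^*$.

Call two inputs *confusable* if their output distributions are not mutually singular. An event that is almost sure under one input then intersects every event that is almost sure under the other. For a local mechanism, two games are confusable whenever $f_i$ and $f_i'$ are confusable for every $i$. If both lie in a class on which the mechanism is $\gamma$-accurate, it follows that

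$$\|\mathbf x^*(\mathbf f)-\mathbf x^*(\mathbf f')\|\le2\gamma.\tag{2}$$

## III. The Proposed Algorithms

We first define a bounded noise in $\mathbb R^m$. Let $t=\sqrt{\Lambda/(m+\Lambda)}$. Define a probability density $\rho$ and a cutoff $\chi$ by

$$\rho(s)\propto\begin{cases}(1+t-|s|)^2,&|s|\le1,\\ t^2e^{-2(|s|-1)/t},&|s|>1,\end{cases}\qquad \chi(s)=\big(e^{-2\Lambda(s-1)_+}-e^{-2\Lambda}\big)_+ .$$

Let $\mathbf Y$ have density $\pi(\mathbf y)\propto\chi(\|\mathbf y\|_\infty)\prod_j\rho(y_j)$. We denote the law of $8\sigma_m\mathbf Y$ by $\mathscr B_m$.

### A. Two Perturbation Algorithms

For general games we take $\mathcal A=[0,1]^n$. Let $\mathcal G(l,K)$ be the class of games that satisfy Assumption 1 and
$$|\phi_i(\mathbf x)-\phi_i(\mathbf x')|\le K\|\mathbf x-\mathbf x'\|_\infty\quad\text{for all } i,\mathbf x,\mathbf x'.$$
Its condition number is $\kappa=K/l\ge1$. The rate in dimension $q$ is

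$$h_q=\min\Big\{1,\ \max\Big\{\Big(\frac{\mu\sqrt\Lambda}{K\epsilon}\Big)^{2/(q+2)},\ \frac{\mu\Lambda}{K\epsilon}\Big\}\Big\}.$$

Since $\max\{\sqrt{m\Lambda},\Lambda\}\le\epsilon\sigma_m\le\sqrt{m\Lambda}+\Lambda$, we have

$$\mu\sigma_m\le2Kh_q\quad\text{if } m\le h_q^{-q}\text{ and }h_q<1,\tag{3}$$

$$\mu\sigma_m\ge Kh_q\quad\text{if } m\ge h_q^{-q}.\tag{4}$$

For $0<H\le1$ and bounded measurable $g$, let $(S_Hg)(\mathbf x)=\mathbb E\,g((1-H)\mathbf x+H\mathbf U)$. Here the $U_j$ are independent with density $140u^3(1-u)^3$ on $[0,1]$. This density is $C^2$ on $\mathbb R$ and has total variation below $5$. Hence $S_Hg$ is $C^2$, depends on no more variables than $g$, and satisfies

$$\|\partial_jS_Hg\|_\infty\le5\|g\|_\infty/H.\tag{5}$$

**Algorithm 1 (Smoothed grid perturbation).** Set $M=\lfloor1/h_p\rfloor$ and $H=660p\kappa h_p$. If $H>1/4$, player $i$ returns $\hat\phi_i=l(1/2-x_i)$. Otherwise she does the following.

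1. Divide $[0,1]^{\bar N_i}$ into $m=M^{d_i+1}$ equal cubes, and draw $\xi\sim\mathscr B_m$.
2. Form the step function $\tilde\phi_i$ whose value on the cube with center $c$ is $\phi_i(c)+\mu\xi_c$.
3. Return $\hat\phi_i=S_H\tilde\phi_i$.

**Algorithm 2 (Bounded LQ perturbation).** Set $a_i=16\mu\sigma_{d_i+2}$ and $\lambda_i=2a_i+\frac12\sum_{j\in N_i}(a_i+a_j)$. Player $i$ does the following.

1. Draw $\xi\sim\mathscr B_{d_i+2}$, and set $(\beta_i,(q_{ij})_{j\in\bar N_i})=\mu\xi$.
2. Return $\hat f_i=f_i-x_i\big(\beta_i+\sum_{j\in\bar N_i}q_{ij}x_j\big)-\lambda_ix_i^2/2$.

These constructions relate to earlier work as follows.

- Algorithm 2 keeps the LQ form and the diagonal shift of [1]. It changes the noise and the size of the shift.
- Smoothing a noisy function appears in [7], where each agent restores convexity by a projection. Monotonicity is a joint property of all payoffs, so a player cannot project onto it alone. Private release of Lipschitz functions in the uniform norm, under pure metric privacy and without a game, is studied in [8].
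- Bounded noise of order $\Lambda/\epsilon$ in one dimension is given in [10]. Dagan and Kur [11] obtain bounded noise of order $\sqrt{m\ln(1/\delta)}/\epsilon$ when $\ln(1/\delta)\le m/\mathrm{polylog}(m)$. Ghazi, Kumar and Manurangsi [12] remove this restriction for the expected error and ask for an almost sure bound. Lemma 2 gives one for every $m$. Our cutoff amounts to conditioning on a noisy test, an idea from private selection [13].

### B. Privacy Guarantee

**Lemma 2.** Let $\xi\sim\mathscr B_m$. Then $\|\xi\|_\infty\le16\sigma_m$. Moreover, for all measurable $E$ and all $\|\mathbf v\|_\infty\le1$,
$$\mathbb P(\xi-\mathbf v\in E)\le e^\epsilon\,\mathbb P(\xi\in E)+\delta.$$

*Proof.* The first claim holds because $\chi$ vanishes on $[2,\infty)$.

Let $\mathbf X$ have density $\rho^{\otimes m}$. Before normalization, $\rho$ has mass $Z=\frac23(1+3t+3t^2)\ge4t$ on $[-1,1]$ and mass $t^3$ outside. Thus $\mathbb P(|X_1|\le1)\ge e^{-t^2/4}$. Since $mt^2\le\Lambda$, the normalizing constant of $\pi$ satisfies
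$$C:=\mathbb E\,\chi(\|\mathbf X\|_\infty)\ge0.98\,e^{-\Lambda/4}.$$

The variable $(\rho'/\rho)(X_1)$ is symmetric and bounded by $2/t$. Its second moment is $(8+4t)/(Z+t^3)\le12$. Put $L(\mathbf y)=\sum_jv_j(\rho'/\rho)(y_j)$. Using $\cosh s\le1+\frac7{12}s^2$ on $[-1,1]$, we get
$$\mathbb E\,e^{tL(\mathbf X)/2}\le(1+7t^2/4)^m\le e^{7\Lambda/4}.$$
As $s_+\le e^{ts/2}/t$, this gives $\mathbb E(L(\mathbf X)-6\Lambda/t)_+\le e^{-5\Lambda/4}/t$.

Let $T=8\Lambda/t=8\epsilon\sigma_m$. We have $0\le\chi\le1$ and $|\chi'|\le2\Lambda(\chi+e^{-2\Lambda})$. Hence, almost everywhere,
$$\partial_{\mathbf v}\pi-T\pi\le C^{-1}\rho^{\otimes m}\big[(L-6\Lambda/t)_++2\Lambda e^{-2\Lambda}\big].$$
The right side integrates to at most $e^{-\Lambda}(1/t+2\Lambda)/0.98\le Te^{-\Lambda}/2$.

The density $\pi$ is Lipschitz and compactly supported. So for any measurable $F$, the function $g(s)=\int_F\pi(\mathbf y+s\mathbf v)\,d\mathbf y$ is Lipschitz and satisfies $g'\le T(g+e^{-\Lambda}/2)$ almost everywhere. Grönwall's inequality yields
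$$g(\epsilon/T)\le e^\epsilon g(0)+(e^\epsilon-1)e^{-\Lambda}/2\le e^\epsilon g(0)+\delta .$$
Rescaling by $T/\epsilon=8\sigma_m$ finishes the proof. □

### C. A Limit on Private Mechanisms

All our lower bounds rest on the next lemma. The scale $\sqrt{m\ln(1/\delta)}/\epsilon$, and the use of group privacy to reach it, are due to Steinke and Ullman [14]. Here we need nearly opposite confusable inputs in most directions.

**Lemma 3.** Consider a randomized map on $[-r,r]^m$ that is $(\epsilon,\delta)$-private for inputs at $\ell_\infty$-distance at most $\mu$. Let $0<\tau<1$ and $0<r\le\tau^2\mu\sigma_m/1600$. Then for at least half of all $\mathbf s\in\{\pm1\}^m$, there are confusable $\theta,\theta'$ such that $\theta_c=rs_c=-\theta'_c$ for all but at most $\tau m$ indices $c$.

*Proof.* Let $k=\lfloor\Lambda/\epsilon\rfloor\ge\Lambda/(2\epsilon)$. Take two inputs at distance at most $k\mu$, with output laws $P,P'$. Applying privacy $k$ times gives
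$$P(E)\le e^{k\epsilon}P'(E)+\delta\frac{e^{k\epsilon}-1}{e^\epsilon-1}\le e^\Lambda P'(E)+\frac12 .$$
Choosing $E=\{dP>dP'\}$, we obtain

$$\int\min\{dP,dP'\}=1-P(E)+P'(E)\ge e^{-\Lambda}/2\ge e^{-2\Lambda}.\tag{6}$$

If $\tau^2m<192\Lambda$, then $\sigma_m\le28k/\tau$, and so $2r\le k\mu$. All pairs of inputs are then confusable by (6).

Otherwise, let $M$ be the largest odd integer not exceeding $\tau^2m/(192\Lambda)$. Then $M\ge\tau^2m/(576\Lambda)$, and hence $k\sqrt M\ge\tau\sigma_m/49$.

Let $z$ be a uniform $m\times M$ matrix of signs. Let $\theta_c(z)$ be the projection of $\frac{k\mu}2\sum_jz_{cj}$ onto $[-r,r]$. Obtain $z'$ by resampling one uniformly chosen entry in each row, independently across rows. Then $\|\theta(z)-\theta(z')\|_\infty\le k\mu$.

The small-set expansion theorem [15, Section 9.5] states that a subset $A$ of the discrete cube with uniform measure $\alpha$ satisfies
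$$\sum_J\varrho^{|J|}\,\widehat{1_A}(J)^2\le\alpha^{2/(1+\varrho)},\qquad 0\le\varrho\le1.$$
The transition $z\to z'$ multiplies the Walsh character indexed by $J$ by $\prod_c(1-|J_c|/M)\le e^{-|J|/M}$, where $J_c$ is the part of $J$ in row $c$. Taking $\varrho=e^{-1/M}$ gives

$$\mathbb P(z,z'\in A)\le\alpha^{1+\tanh(1/(2M))}\le\alpha^{1+1/(3M)}.\tag{7}$$

Now let $A$ be a largest set on which the inputs $\theta(z)$ are pairwise confusable, and let $\alpha$ be its measure. Let $P_z(y)$ be the output density at $\theta(z)$ with respect to a common measure $dy$. For almost every $y$, all the sets $A_{y,u}=\{z:P_z(y)>u\}$ with $u>0$ are pairwise confusable. By (6) and (7),
$$e^{-2\Lambda}\le\iint\mathbb P(z,z'\in A_{y,u})\,du\,dy\le\alpha^{1/(3M)}\iint\mathbb P(z\in A_{y,u})\,du\,dy=\alpha^{1/(3M)}.$$
Hence $\alpha\ge e^{-6M\Lambda}$.

Let $D(\cdot)$ be the Hamming distance to $\theta(A)$. The coordinates of $\theta(z)$ are independent, and changing one of them changes $D$ by at most $1$. McDiarmid's inequality [16] gives
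$$\alpha\le\mathbb P\big(D(\theta(z))=0\big)\le\exp\big(-2(\mathbb E D(\theta(z)))^2/m\big).$$
Thus $\mathbb ED(\theta(z))\le\sqrt{3mM\Lambda}\le\tau m/8$.

A sum of $M$ signs is odd and takes each value with probability at most $M^{-1/2}$. An interval $(-y,y)$ contains at most $2y$ odd integers. Therefore
$$\mathbb P(|\theta_c(z)|<r)\le\frac{4r}{k\mu\sqrt M}\le\frac\tau8 .$$
The vector $\mathbf s=\operatorname{sign}\theta(z)$ is uniform, and the last two bounds give $\mathbb ED(r\mathbf s)\le\tau m/4$. By Markov's inequality, $D(r\mathbf s)+D(-r\mathbf s)\le\tau m$ for at least half of all $\mathbf s$. For each such $\mathbf s$, take points of $\theta(A)$ nearest to $r\mathbf s$ and to $-r\mathbf s$. □

## IV. Monotone Games

In this section $\mathcal A=[0,1]^n$, and privacy refers to uniform adjacency.

### A. Monotonicity Preservation

**Theorem 1.** On $\mathcal G(l,K)$, Algorithm 1 is $(\epsilon,\delta)$-private, and its output always lies in $\mathcal G(l/2,2K)$. It is $\gamma$-accurate with
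$$\gamma=1320\,p\kappa^2\sqrt n\,h_p .$$

*Proof.* If $H>1/4$, the output is constant and the error is at most $\sqrt n/2\le2H\sqrt n\le\gamma$. Assume now that $H\le1/4$. Adjacent games change each sampled value by at most $\mu$, so privacy follows from Lemma 2 and post-processing.

Every point is within $\ell_\infty$-distance $1/(2M)\le h_p$ of the center of its cube. By Lemma 2 and (3),
$$\|\tilde\phi_i-\phi_i\|_\infty\le33Kh_p=\frac{lH}{20p}.$$

Write $\hat\phi=S_H\phi+S_H(\tilde\phi-\phi)$. The first term is an average of the maps $\mathbf x\mapsto\phi((1-H)\mathbf x+H\mathbf u)$. It therefore has modulus $(1-H)l\ge3l/4$, and its components are $K$-Lipschitz.

By (5), the Jacobian of the second term has entries bounded by $l/(4p)$. At most $p$ entries in each row and each column are nonzero, so its spectral norm is at most $l/4$. Hence the output lies in $\mathcal G(l/2,2K)$.

Finally, $\|\hat\phi_i-\phi_i\|_\infty\le33Kh_p+KH\le693p\kappa Kh_p$. Apply Lemma 1 with $\mathbf y=\hat{\mathbf x}^*$ and $\mathbf v=\hat\phi(\hat{\mathbf x}^*)$. □

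### B. Optimality of the Rate

The NE depends only on the best responses, which are functions of at most $d$ variables. Algorithm 1 pays for $d+1$ variables. The next result shows that this is unavoidable.

**Theorem 2.** Let $\kappa\ge4\cdot10^4p^3$. Suppose that a local mechanism is $(\epsilon,\delta)$-private and $\gamma$-accurate on $\mathcal G(l,K)$. Suppose also that its output lies almost surely in $\mathcal G(\hat l,\hat K)$, and put $\hat\kappa=\hat K/\hat l$. Then
$$\gamma\ge\frac{\sqrt{n_d}\,h_p}{3200\,p^2\hat\kappa^3}.$$

*Proof.* We hide signs in small bumps, as is usual in nonparametric lower bounds [17]. Since a player does not know her neighbors' payoffs, her output must be compatible with all their possible payoffs. We show that this forces her to reveal bumps lying off her best-response surface.

Rescale the inputs and $\mu$ so that $K=2p$. This leaves $h_p$ unchanged. Set
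$$\omega=\frac{10^{-4}}p,\quad\tau=\frac1{10\hat\kappa},\quad M=\Big\lceil\frac1{\tau^2h_p}\Big\rceil,\quad h=\frac1{2M},\quad r=\omega h,\quad\eta=\frac h{8\hat\kappa}.$$
Then $l\le\omega/(2p)$ and $\tau^2h_p/4\le h\le\tau^2h_p/2$.

*Step 1: games on a star.* Label a player of degree $d$ by $0$ and her neighbors by $1,\dots,d$. Every other player $k$ has $\phi_k=1/2-x_k$, and in Steps 1–3 all points have $x_k=1/2$. On the star, use the coordinates $t=x_0$ and $u_j=x_j-x_0$.

Consider the centers $c=(t_c,\mathbf u_c)$ with
$$t_c\in\{\tfrac14+(k-\tfrac12)h:1\le k\le M\},\qquad\mathbf u_c\in(h\mathbb Z)^d\cap[0,\tau]^d .$$
Their number is $m\ge M(\tau/h)^d\ge h_p^{-p}$. By (4), $r\le\tau^2\mu\sigma_m/1600$.

Fix a smooth $B:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$, vanishes outside $(-\frac12,\frac12)$, and satisfies $|B'|\le5$. For $\theta\in[-r,r]^m$, let
$$w_\theta(t,\mathbf u)=\sum_c\theta_c\,B\Big(\frac{t-t_c}h\Big)\prod_{j=1}^dB\Big(\frac{u_j-u_{c,j}}h\Big).$$
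Each partial derivative of $w_\theta$ is bounded by $5\omega$. Consider the games

$$\phi_0=b_0+\sum_ju_j+w_\theta(t,\mathbf u),\qquad\phi_j=b_j-u_j+\psi_j(t,u_j),$$

where the $b_i$ are arbitrary constants. Call such a game *admissible* if the $\psi_j$ are smooth and

$$|\partial_t\psi_j|\le10\omega,\qquad|\partial_{u_j}\psi_j|\le130\omega,\qquad\partial_t\Big(w_\theta+\sum_j\psi_j\Big)\le-2\omega.\tag{8}$$

The choice $\psi_j=-10\omega t$ is admissible for every $\theta$.

We check that admissible games lie in $\mathcal G(l,K)$. Their marginal payoffs have Lipschitz constants at most $\max\{2d+5\omega(2d+1),\,2+270\omega\}\le2p$. The sum $\Sigma=\sum_{i=0}^d\phi_i$ equals $w_\theta+\sum_j\psi_j$ up to a constant. With dots denoting directional derivatives along the star,
$$\begin{aligned}\sum_{i=0}^d\dot x_i\dot\phi_i&=\dot t\,\dot\Sigma+\sum_j\dot u_j\dot\phi_j\\&\le-2\omega\dot t^2+145\omega\sqrt d\,|\dot t|\,\|\dot{\mathbf u}\|-(1-130\omega)\|\dot{\mathbf u}\|^2\\&\le-\omega(\dot t^2+\|\dot{\mathbf u}\|^2)\le-\frac\omega{2p}\|\dot{\mathbf x}\|^2 .\end{aligned}$$
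Here the cross term was bounded by $\omega\dot t^2+0.53\|\dot{\mathbf u}\|^2$.

**Claim.** There are an admissible game, a player $i$ of the star, and a point $P$ with all actions in $[\frac18,\frac78]$, such that $\phi_i(P)=0$ and $\mathbb P(|\hat\phi_i(P)|>\hat K\eta)>0$.

In Steps 2 and 3 we assume that the claim is false.

*Step 2: each bump forces a decrease.* Let $b_0=0$. Write $P_c^\pm=(t_c\pm h/2,\mathbf u_c)$ and $P_c=(t_c,\mathbf u_c)$. Suppose that $|\theta_c|=r$, and put
$$(P,Q)=\begin{cases}(P_c^-,P_c),&\theta_c=-r,\\(P_c,P_c^+),&\theta_c=r.\end{cases}$$
In both cases $w_\theta(Q)-w_\theta(P)=-\omega h$. We show that, almost surely,

$$\hat\phi_0(Q)-\hat\phi_0(P)\le-\hat lh/2.\tag{9}$$

Let $W(t)=w_\theta(t,\mathbf u_c)$ and $G(t)=10\omega-(W'(t)+2\omega)/d$. Then $3\omega\le G\le10\omega+3\omega/d$. Choose
$$\psi_j(t,u_j)=-10\omega t+B\Big(\frac{2(u_j-u_{c,j})}h\Big)\int_{t_c}^tB\Big(\frac{s-t_c}{2h}\Big)G(s)\,ds .$$
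We have $\partial_t\psi_j\in[-10\omega,3\omega]$, and the integral is at most $13\omega h$ in absolute value. This gives the first two conditions of (8). For the third there are two cases.

- If $\|\mathbf u-\mathbf u_c\|_\infty\le h/4$, then $w_\theta(\cdot,\mathbf u)=W$. The derivative is at most $W'-10d\omega+dG=-2\omega$.
- Otherwise, the factor in front of the integral vanishes for some $j$. The derivative is at most $5\omega-10d\omega+(d-1)(10\omega+3\omega/d)\le-2\omega$.

So the game is admissible. On the segment from $P$ to $Q$ we have $\partial_t\psi_j=-(W'+2\omega)/d$, which integrates to zero. We can therefore choose $b_j$ so that $\phi_j(P)=\phi_j(Q)=0$ for every $j\ge1$. Since the claim is assumed false, $|\hat\phi_j|\le\hat K\eta$ at both points almost surely.

From $P$ to $Q$, every action in the star increases by $h/2$. Strong monotonicity of the output gives
$$\sum_{i=0}^d\big(\hat\phi_i(Q)-\hat\phi_i(P)\big)\le-\hat lph/2.$$
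As $2d\hat K\eta=\hat ldh/4$, inequality (9) follows. By locality, the law of $\hat\phi_0$ depends only on $\theta$. Hence (9) holds almost surely whatever the neighbors' payoffs are.

*Step 3: too many decreases.* Taking $\psi_j=-10\omega t$ shows that the map $\theta\mapsto\hat\phi_0$ satisfies the hypothesis of Lemma 3. We obtain confusable $\theta,\theta'$ with $\{\theta_c,\theta_c'\}=\{-r,r\}$ for at least $(1-\tau)m$ centers.

By confusability, there is a single $\hat K$-Lipschitz function $\hat\phi_0$ that satisfies every instance of (9) for both inputs. We may also require $|\hat\phi_0|\le\hat K\eta$ at $(\frac14,\mathbf 0)$ and $(\frac34,\mathbf 0)$, since these points are zeros of $\phi_0$.

At each of the centers above, (9) applies to both halves of the segment from $P_c^-$ to $P_c^+$. At every other center the increment is at most $\hat Kh$. Thus
$$\sum_c\big(\hat\phi_0(P_c^+)-\hat\phi_0(P_c^-)\big)\le-(1-\tau)m\hat lh+\tau m\hat Kh .$$
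The left side telescopes into $m/M=2mh$ differences $\hat\phi_0(\frac34,\mathbf u_c)-\hat\phi_0(\frac14,\mathbf u_c)$. Each is at least $-2\hat K(\tau+\eta)$. Consequently,
$$0.9\le1-\tau\le\hat\kappa(5\tau+4\eta)=\tfrac12+\tfrac h2\le0.75 .$$
This contradiction proves the claim.

*Step 4: many stars.* A ball of radius $4$ in the graph has at most $p^4$ nodes. So we can greedily select at least $n_d/p^4$ players of degree $d$ at pairwise distance at least $5$.

On each of their stars, place the game given by the claim, with its player $i$ and its point $P$. Adjust the constants $b_k$ with $k\ne i$ so that all marginal payoffs of the star vanish at $P$. The combined game lies in $\mathcal G(l,K)$. Its NE equals $P$ on each star and $1/2$ elsewhere.

The sets $\bar N_i$ of the chosen players are disjoint, and each meets only its own star. By independence, with positive probability $|\hat\phi_i(\mathbf x^*)|>\hat K\eta$ for all chosen $i$.

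On this event, each $\bar N_i$ contains a player $k$ with $|\hat x_k^*-x_k^*|>\eta$. Indeed, otherwise $\hat x_i^*$ is interior, so $\hat\phi_i(\hat{\mathbf x}^*)=0$ and $|\hat\phi_i(\mathbf x^*)|\le\hat K\eta$. Hence $\gamma\ge\eta\sqrt{n_d}/p^2$. Since $\eta\ge h_p/(3200\hat\kappa^3)$, the theorem follows. □

### C. Concavity Preservation Alone

**Theorem 3.** The following hold on $\mathcal G(l,K)$.

(i) There is an $(\epsilon,\delta)$-private local mechanism whose outputs $\hat f_i$ are strictly concave in $x_i$ and which is $\gamma$-accurate with $\gamma=68\kappa^2\sqrt n\,h_d$.

(ii) If $\kappa\ge3$, every $(\epsilon,\delta)$-private, $\gamma$-accurate local mechanism has $\gamma\ge\sqrt{n_d}\,h_d/(5010p^3)$.

*Proof.* For (i), a constant output suffices if $h_d=1$, so let $h_d<1$. Let $\mathrm{BR}_i:[0,1]^{N_i}\to[0,1]$ be the best response. By Lemma 1 in one dimension, it is $\kappa$-Lipschitz and changes by at most $\mu/l$ between adjacent games.

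Apply steps 1–3 of Algorithm 1 to $\mathrm{BR}_i$ on its $d_i$-dimensional domain, with $M=\lfloor1/h_d\rfloor$, noise $(\mu/l)\xi$ and $H=h_d$. The result $\widehat{\mathrm{BR}}_i$ is private by Lemma 2. By (3), it is uniformly within $34\kappa h_d$ of $\mathrm{BR}_i$. Return $\hat\phi_i=\widehat{\mathrm{BR}}_i-x_i$.

Let $\hat{\mathbf x}$ be any NE of this concave game, and put $y_i=\mathrm{BR}_i(\hat{\mathbf x})$. Since $\hat x_i$ is the projection of $\widehat{\mathrm{BR}}_i(\hat{\mathbf x})$ onto $[0,1]$, we have $\|\mathbf y-\hat{\mathbf x}\|_\infty\le34\kappa h_d$. Lemma 1 with $v_i=\phi_i(y_i,\hat{\mathbf x}_{-i})$ gives $\|\mathbf y-\mathbf x^*\|\le34\kappa^2\sqrt n\,h_d$. The triangle inequality proves (i).

For (ii), rescale so that $K=3$ and hence $l\le1$. Let $M=\lceil500/h_d\rceil$ and $r=1/(5dM)$. For $\theta\in[-r,r]^{M^d}$, define
$$w_\theta=\sum_c\theta_c\prod_{j=1}^dB(M(x_j-c_j)),$$
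where $c$ ranges over the centers of the $M^d$ equal subcubes of $[0,1]^d$. This function is $1$-Lipschitz in $\ell_\infty$.

On each star selected in Step 4, take $\phi_0=1-2x_0+w_\theta$ and $\phi_j=2(b_j-x_j)$. Elsewhere take $\phi_k=1-2x_k$. These games lie in $\mathcal G(1,3)$.

By (4) and Lemma 3 with $\tau=1/2$, each star has confusable $\theta,\theta'$ with $\{\theta_c,\theta'_c\}=\{-r,r\}$ for some $c$. Set $(b_1,\dots,b_d)=c$. The equilibrium actions of player $0$ in the two games are then $(1\pm r)/2$. By (2), $2\gamma\ge r\sqrt{n_d}/p^2$, and $r\ge h_d/(2505p)$. □

**Remark 1.** Fix the network, the privacy budget and $\kappa\ge4\cdot10^4p^3$, and let $\mu/K\to0$. Theorems 1 and 2 give the optimal order $(\mu/K)^{2/(d+3)}$ for every fixed output condition number $\hat\kappa\ge4\kappa$. Theorem 3 gives the order $(\mu/K)^{2/(d+2)}$ without that requirement. On regular networks of fixed degree, the factor $\sqrt n$ is also optimal in both cases.

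## V. Linear-quadratic Games

In this section, privacy refers to coefficient adjacency. Let $\mathcal Q(l)$ be the class of games that satisfy Assumption 1 and have the payoffs considered in [1]:
$$f_i=-\tfrac12x_i^2+b_ix_i+\sum_{j\in\bar N_i}g_{ij}x_ix_j,\qquad b_i\ge0.$$
For $\mathcal A=[0,R]^n$ with $R\ge1$, the optimal error is governed by
$$\Gamma=\frac{\mu R}{l}\Big(\sum_id_i^2\sigma_{d_i}^2\Big)^{1/2}=\frac{\mu R}{l\epsilon}\Big(\Lambda\sum_id_i^2(d_i+\Lambda)\Big)^{1/2}.$$

### A. Differentially Private LQ Games

**Theorem 4.** On the class of all games satisfying Assumption 1, Algorithm 2 is $(\epsilon,\delta)$-private and always preserves the modulus $l$. Whether or not the equilibria are interior,

$$\|\hat{\mathbf x}^*-\mathbf x^*\|\le\frac{16\mu\sigma_{p+1}}l\big(\sqrt n+2(p+1)\|\mathbf x^*\|\big).\tag{10}$$

If $\mathcal A=[0,R]^n$ with $R\ge1$, the algorithm is $160\,\Gamma$-accurate.

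*Proof.* Passing to an adjacent game has the same effect on the output as shifting one player's noise $\xi$ by a vector of $\ell_\infty$-norm at most $1$. Privacy follows from Lemma 2.

We have $\hat\phi(\mathbf x)=\phi(\mathbf x)-\beta-\mathbf D\mathbf x$. Here $D_{ii}=2q_{ii}+\lambda_i$, $D_{ij}=q_{ij}$ for $j\in N_i$, and all other entries are zero. Since $|q_{ij}|\le a_i$,
$$2D_{ii}\ge\sum_{j\in N_i}(a_i+a_j)\ge\sum_{j\ne i}|D_{ij}+D_{ji}|.$$
Thus $\mathbf D+\mathbf D^\top$ is positive semidefinite, and the modulus is preserved.

Apply Lemma 1 to the perturbed game with $\mathbf y=\mathbf x^*$ and $\mathbf v=\phi(\mathbf x^*)$. This gives
$$\|\hat{\mathbf x}^*-\mathbf x^*\|\le\|\beta+\mathbf D\mathbf x^*\|/l.$$
The absolute row and column sums of $\mathbf D$ are at most $2(p+1)\max_ia_i$, and so is its spectral norm. This proves (10).

If $\mathbf x^*\in[0,R]^n$, the $i$th entry of $\beta+\mathbf D\mathbf x^*$ is at most $R(\frac{13}2d_ia_i+\frac12\sum_{j\in N_i}a_j)$ in absolute value. Moreover,
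$$\sum_i\Big(\sum_{j\in N_i}a_j\Big)^2\le\sum_i\sum_{j\in N_i}d_ia_j^2\le\sum_id_i^2a_i^2 .$$
The first step is the Cauchy–Schwarz inequality. The second follows by summing $(d_i-d_j)(a_i^2-a_j^2)\ge0$ over the edges. The error is therefore at most $7R(\sum_id_i^2a_i^2)^{1/2}/l$. Since $\sigma_{d_i+2}\le\sqrt2\,\sigma_{d_i}$, it is at most $160\,\Gamma$. □

### B. Optimality on Every Network

**Theorem 5.** Let $\mathcal A=[0,R]^n$ with $R\ge1$, and let $\mu d\sigma_d\le l$. Every local mechanism that is $(\epsilon,\delta)$-private and $\gamma$-accurate on $\mathcal Q(l)$ has $\gamma\ge10^{-7}\,\Gamma$.

*Proof.* Let $\tau=1/12$, $c_0=\tau^2/1600$ and $r_i=c_0\mu\sigma_{d_i}$. For $\mathbf s\in\{\pm1\}^n$, put $\bar x_i=R(2+s_i)/4$. Consider
$$\phi(\mathbf x)=2l(\bar{\mathbf x}-\mathbf x)+\Theta\mathbf x,$$
where row $\theta_i$ of $\Theta$ is supported on $N_i$ and has entries in $[-r_i,r_i]$. This is the LQ game with $b_i=2l\bar x_i$, $g_{ii}=\frac12-l$ and $g_{ij}=\theta_{ij}$ for $j\in N_i$.

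The absolute row and column sums of $\Theta$ are at most $c_0l$, so the game lies in $\mathcal Q(l)$. The map $\mathbf x\mapsto\bar{\mathbf x}+\Theta\mathbf x/(2l)$ is a contraction of $\mathcal A$ into itself, and its fixed point is the NE. Hence

$$2l(\mathbf x^*-\bar{\mathbf x})=\Theta\mathbf x^*,\qquad\|\mathbf x^*-\bar{\mathbf x}\|_\infty\le c_0R/2.\tag{11}$$

The payoff of player $i$ is determined by $s_i$ and $\theta_i$. For fixed $s_i$, Lemma 3 applies to the map $\theta_i\mapsto\hat f_i$. Call $i$ *good* for $\mathbf s$ if $(s_j)_{j\in N_i}$ satisfies the conclusion of that lemma and $\sum_{j\in N_i}s_j\ge0$. The conclusion of the lemma is invariant under negating the sign vector. So for uniform $\mathbf s$, each player is good with probability at least $1/4$.

For good $i$, take the confusable rows $\theta_i,\theta_i'$ from the lemma. For the other players, take $\theta_i=\theta_i'=0$. For good $i$ we have $\sum_{j\in N_i}s_j\bar x_j\ge Rd_i/4$, and therefore
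$$\langle\theta_i-\theta_i',\bar{\mathbf x}\rangle\ge2r_i\cdot\frac{Rd_i}4-\tau d_i\cdot4r_i\cdot\frac{3R}4=\frac{r_id_iR}4 .$$
By (11), the equilibria $\mathbf x^*$ and $\mathbf x'^*$ of the two games satisfy
$$2l(x_i^*-x_i'^*)\ge r_id_iR(\tfrac14-c_0)\ge r_id_iR/5.$$
Now (2) gives $4\gamma^2\ge\sum_{i\text{ good}}(r_id_iR/(10l))^2$. Averaging over $\mathbf s$ yields $\gamma\ge c_0\Gamma/40\ge10^{-7}\,\Gamma$. □

**Remark 2.** For a total budget $(\epsilon,\delta)$ with $\epsilon\le1$, the calibration in [1] requires $a_0$ of order $\mu p\Lambda/\epsilon$. Hence (10) never exceeds (1) by more than an absolute constant factor.

On a $d$-regular network, the worst case of (1) exceeds $\Gamma$ by a factor of order $\sqrt{nd\min\{d,\Lambda\}}$. The factor $\sqrt n$ is saved by the sharper norm estimate, and the rest by the noise. On such networks, the condition $\mu d\sigma_d\le l$ says only that $\Gamma$ does not exceed the diameter of $\mathcal A$.

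Our constants are not optimized, and (1) can be numerically smaller on small networks.

## VI. Examples

We fix the privacy budget and evaluate the bounds on some standard networks.

**Example 1 (LQ games).** For $\mu$ as in Theorem 5, the worst-case errors have the following orders, in units of $\mu R/l$.

| Network | Bound (1) | Optimal error |
|---|---|---|
| Ring lattice of degree 4 | $n$ | $n^{1/2}$ |
| Star | $n^{5/2}$ | $n^{3/2}$ |
| Complete graph | $n^3$ | $n^2$ |

**Example 2 (General payoffs).** Consider the ring lattice of degree $4$ used in the experiments of [1]. Let $l$ and $K$ be fixed as in Theorem 2, and let $\mu$ be small. The optimal error is $\Theta(\sqrt n\,\mu^{2/7})$ if the output must lie in $\mathcal G(l/2,2K)$. It is $\Theta(\sqrt n\,\mu^{1/3})$ if only concavity is required.

## VII. Conclusion

We determined the optimal accuracy of local payoff perturbation for LQ games up to an absolute constant. For smooth strongly monotone games we found the optimal rates, and showed that preserving well-conditioned monotonicity costs one dimension.

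Our lower bounds concern one-shot local mechanisms with almost sure accuracy, which is the setting of [1]. Two questions remain open. One is the sharp dependence on $p$ and $\kappa$ in Section IV. The other is the optimal rate when the output must be monotone but may be arbitrarily ill conditioned.

## References

[1] Y. Chen and G. Shi, "Differentially private games via payoff perturbation," arXiv:2303.11157, 2023.

[2] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

[3] M. Ye, G. Hu, L. Xie, and S. Xu, "Differentially private distributed Nash equilibrium seeking for aggregative games," *IEEE Trans. Autom. Control*, vol. 67, no. 5, 2022.

[4] Y. Wang and A. Nedić, "Differentially-private distributed algorithms for aggregative games with guaranteed convergence," arXiv:2209.01486, 2022.

[5] L. Wang, K. Ding, Y. Leng, X. Ren, and G. Shi, "Differentially private Nash equilibrium seeking in quadratic network games," *IEEE Trans. Control Netw. Syst.*, vol. 12, no. 1, pp. 673–686.

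[6] M. Liu, G. Farina, and A. Ozdaglar, "Differentially private equilibrium finding in polymatrix games," *ICLR*, 2026.

[7] E. Nozari, P. Tallapragada, and J. Cortés, "Differentially private distributed convex optimization via functional perturbation," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 1, 2018.

[8] M. Boedihardjo, T. Strohmer, and R. Vershynin, "Metric geometry of the privacy-utility tradeoff," arXiv:2405.00329, 2024.

[9] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave n-person games," *Econometrica*, vol. 33, 1965.

[10] Q. Geng, W. Ding, R. Guo, and S. Kumar, "Tight analysis of privacy and utility tradeoff in approximate differential privacy," *AISTATS*, 2020.

[11] Y. Dagan and G. Kur, "A bounded-noise mechanism for differential privacy," arXiv:2012.03817, 2020.

[12] B. Ghazi, R. Kumar, and P. Manurangsi, "On avoiding the union bound when answering multiple differentially private queries," arXiv:2012.09116, 2020.

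[13] J. Liu and K. Talwar, "Private selection from private candidates," *STOC*, 2019.

[14] T. Steinke and J. Ullman, "Between pure and approximate differential privacy," *J. Privacy and Confidentiality*, vol. 7, no. 2, 2016.

[15] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[16] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
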